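\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Exam}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\law}{\overset{\text{law}}{\longrightarrow}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
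\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\Exc}{Exc}

\title{Fluctuations of outliers of a polynomial on spiked random matrices and factorization in the free algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that the fluctuations of an outlier $\mu$ of a noncommutative polynomial $P$ on spiked unitarily invariant matrices are governed by the factorization of $P-\mu$ into irreducible polynomials. The bulk spectra are assumed to converge strongly, and faster than $N^{-1/2}$, to measures without atoms. A simple outlier then either does not fluctuate, or fluctuates at the exact order $N^{-\kappa/2}$, where $\kappa$ counts the irreducible factors that become singular in the limit. In the latter case its limit law is a product of $\kappa$ Gaussian variables of nonzero variance. For a multiple outlier, a similar formula holds for the product of the deviations. If $P$ involves at least two variables and $\mu$ avoids a finite set depending only on $P$, then each Jordan block of size $k$ of the limit operator yields $k$ eigenvalues at a distance of exact order $N^{-1/(2k)}$ from $\mu$.
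\end{abstract}

\section{Introduction}

A perturbation of finite rank can detach a few eigenvalues, called outliers, from the spectrum of a large random matrix. In the classical Hermitian models they fluctuate at the order $N^{-1/2}$, like the eigenvalues of a small Gaussian matrix \cite{BBP,Pec,BGM}. In non-Hermitian models, a Jordan block of size $k$ changes the order to $N^{-1/(2k)}$ \cite{BR,Roc}. For polynomials on several random matrices, free probability locates the outliers \cite{BBCF,BBC,BBCC}, but less is known about their fluctuations. Capitaine \cite{Cap} found the limit law, at the order $N^{-1/2}$, of a simple outlier of a selfadjoint polynomial on a Wigner matrix and a spiked diagonal matrix. Her theorem gives a formula for the variance. It does not say when the variance vanishes, or what happens then.

Collins, Fujie, Hasebe, Leid and Sakuma \cite{CFHLS} studied such degenerations for polynomials on a Haar unitary and finite rank matrices, where the bulk is concentrated at zero; see \cite{SV} for an orthogonal version of one of their formulas. They proved that a nonconstant simple eigenvalue fluctuates at an order $N^{-\kappa/2}$ with $\kappa\in\N$, and that the limit is a homogeneous polynomial of degree $\kappa$ in Gaussian variables. There, $\kappa$ is found by expanding a series until a nonzero term appears. They also exhibited multiple eigenvalues that split on two different scales.

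The present paper determines what causes these phenomena when the matrices have an atomless bulk. The cause is algebraic: the exponent $\kappa$ counts irreducible factors in the free algebra $R=\C\langle x_1,\dots,x_d\rangle$, and the homogeneous polynomial splits into linear forms.

We first describe the models. A sequence of real diagonal $n\times n$ matrices $D$, possibly random, is called an \emph{atomless bulk} if there is a compactly supported probability measure $\nu$ without atoms such that
\begin{equation}\label{eq:bulk}
\sqrt n\,d_W(\nu_D,\nu)\to0\qquad\text{and}\qquad\max_{j\in[n]}\operatorname{dist}(D_{jj},\operatorname{supp}\nu)\to0
\end{equation}
in probability. Here $\nu_D$ is the empirical eigenvalue distribution and $d_W$ is the $1$-Wasserstein distance. The quantiles of $\nu$ are an example, and so are the eigenvalues of a GUE matrix \cite{Dal}. Fix arbitrary matrices $\hA_1,\dots,\hA_d\in M_r(\C)$ and atomless bulks $D_1,\dots,D_d$ with limits $\nu_1,\dots,\nu_d$. We consider two tuples $X=(X_1,\dots,X_d)$ of $N\times N$ matrices:
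\begin{align}
X_i&=U_i\begin{pmatrix}\hA_i&0\\0&D_i\end{pmatrix}U_i^*,&&N=n+r,\tag{S}\label{S}\\
X_i&=Y_i+U\begin{pmatrix}\hA_i&0\\0&0\end{pmatrix}U^*,\qquad Y_i=W_iD_iW_i^*,&&N=n.\tag{A}\label{A}
\end{align}
The Haar unitaries $U_i,W_i,U$ are independent of each other and of the bulks. In the additive model \eqref{A}, $Y$ may more generally be any tuple, independent of $U$, that satisfies conditions (B1)--(B3) of Section \ref{sec:tools}. A tuple of independent Haar unitaries is an example.

The outliers are described by limit operators $\cX_i$, in the spirit of \cite{CDG,CLS}. Let $y=(y_1,\dots,y_d)$ be the limit of $Y$ in a von Neumann algebra with a faithful normal tracial state $\tau$. In the basic case, the $y_i$ are free and have distributions $\nu_i$. They act on $\cK=L^2(\tau)\otimes\C^p$, where $p=r$ in \eqref{A} and $p=dr$ in \eqref{S}. Define $\omega\colon\C^p\to\cK$ by $\omega e=1\otimes e$, and set
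\[
\cX_i=y_i+\omega\hA_i\omega^*\ \text{ on }\cH=\cK,\qquad\text{or}\qquad
\cX_i=S_i(\hA_i\oplus y_i)S_i\ \text{ on }\cH=\C^r\oplus\cK,
\]
for \eqref{A} and \eqref{S} respectively. In the second formula $\omega=(\omega_1,\dots,\omega_d)$ is cut into blocks of $r$ columns, and $S_i$ is the reflection that exchanges $e$ and $\omega_ie$ for $e\in\C^r$ and fixes the orthogonal complement of these vectors.

Let $P\in R$ be nonconstant. An \emph{outlier} is an isolated point $\mu$ of the spectrum of $P(\cX)$ that is not in the spectrum of $P(y)$. It is an eigenvalue of finite algebraic multiplicity $\ell$, and exactly $\ell$ eigenvalues $\mu_1^{(N)},\dots,\mu_\ell^{(N)}$ of $P(X)$ converge to it (Lemma \ref{lem:location}). Choose a factorization
\begin{equation}\label{eq:fact}
P-\mu=f_1f_2\cdots f_s
\end{equation}
into \emph{irreducible} polynomials, that is, nonconstant polynomials which are not products of two nonconstant ones. In \eqref{S} we call a polynomial \emph{pinned} if it is a scalar multiple of $x_i-\theta$, where $\theta$ is an eigenvalue of $\hA_i$. In \eqref{A} no polynomial is called pinned. If some $f_j$ is pinned, then $\mu$ is an eigenvalue of $P(X)$ for every $N$. The first result treats all other simple outliers. Like the results that follow it, it holds in both models.

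\begin{Thm}\label{thm:simple}
Let $\mu$ be an outlier with $\ell=1$, and suppose that no factor in \eqref{eq:fact} is pinned. Let $\kappa$ be the number of indices $j$ such that $f_j(\cX)$ is not invertible. Then $1\le\kappa\le\deg P$ and
\[
N^{\kappa/2}\big(\mu_1^{(N)}-\mu\big)\law\xi_1\xi_2\cdots\xi_\kappa,
\]
where the $\xi_j$ are centered, jointly Gaussian, $\C$-valued variables, each of nonzero variance. The limit is Gaussian if and only if $\kappa=1$.
\end{Thm}

For $f\in R$ with $f(y)$ invertible, put $m(f)=\dim\ker f(\cX)$. In Subsection \ref{sec:reduction} we express $m(f)$ as the corank of a finite matrix, and we construct centered, jointly Gaussian $m(f)\times m(f)$ matrices $G_f$. They describe $\sqrt Nf(X)$ between its approximate kernel and cokernel. The main work is to show that they are nondegenerate. Two polynomials $f,h$ are \emph{similar} if the left modules $R/Rf$ and $R/Rh$ are isomorphic.

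\begin{Thm}\label{thm:nondeg}
Let $\cF$ be a finite set of pairwise nonsimilar irreducible polynomials $f$, none of them pinned, with $f(y)$ invertible. Then the entries of the matrices $G_f$, $f\in\cF$, are linearly independent over $\C$. Consequently, every nonzero polynomial in these entries, not involving their conjugates, is almost surely nonzero.
\end{Thm}

Theorem \ref{thm:simple} is the case $\ell=1$ of the following product formula.

\begin{Thm}\label{thm:product}
Let $\mu$ be an outlier of any multiplicity $\ell$, and suppose that no factor in \eqref{eq:fact} is pinned. Put $\kappa=\sum_{j}m(f_j)$. There is a constant $c\ne0$ such that
\[
N^{\kappa/2}\prod_{a=1}^\ell\big(\mu_a^{(N)}-\mu\big)\law c\prod_{j=1}^s\det G_{f_j},
\]
and the limit is almost surely nonzero. (Empty determinants equal $1$.) Moreover, for $t\in[\ell]$ and $\kappa_t=\sum_j\min\{t,m(f_j)\}$, the variables $N^{-\kappa_t/2}\prod_{a\le t}|\mu_a^{(N)}-\mu|^{-1}$ are bounded in probability, for any labeling of the eigenvalues.
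\end{Thm}

We speak of the \emph{selfadjoint case} when the $\hA_i$ and $Y_i$ are Hermitian and $P=P^*$ for the involution given by $x_i^*=x_i$. In this case there is an exact criterion for the appearance of a scale smaller than $N^{-1/2}$.

\begin{Thm}\label{thm:sa}
In the selfadjoint case, the numbers $\sqrt N(\mu_a^{(N)}-\mu)$, arranged in decreasing order, converge jointly in law to the eigenvalues of the Hermitian Gaussian $\ell\times\ell$ matrix $G=G_{P-\mu}$. Suppose that no factor in \eqref{eq:fact} is pinned.
\begin{enumerate}[label=\rm(\roman*)]
\item If $\sum_jm(f_j)=\ell$, then $G$ is almost surely invertible. Otherwise it is almost surely singular.
\item If $P-\mu$ is irreducible, then $G$ has a density on the space of all Hermitian $\ell\times\ell$ matrices. In particular its eigenvalues are almost surely distinct.
\end{enumerate}
\end{Thm}

Finally, for a fixed $P$, degenerate behavior is confined to finitely many points. Let $b_k$ be the number of Jordan blocks of size $k$ of $P(\cX)$ at $\mu$. We say that $\mu$ has \emph{standard fluctuations} if, for every $k\ge1$, the point process of the numbers $N^{1/(2k)}(\mu_a^{(N)}-\mu)$ converges in law, for the vague topology on $\C\setminus\{0\}$, to a process with exactly $kb_k$ points. Since $\sum_kkb_k=\ell$, this gives the exact order of all $\ell$ eigenvalues.

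\begin{Thm}\label{thm:jordan}
\begin{enumerate}[label=\rm(\roman*)]
\item An outlier $\mu$ has standard fluctuations if $P-\mu$ is irreducible and not pinned. The limit points are the $k$-th roots of the eigenvalues of a Schur complement of a Gaussian matrix, see \eqref{eq:lidskii}.
\item In model \eqref{S}, suppose that $P$ involves at least two variables; in model \eqref{A}, let $P$ be any nonconstant polynomial. There is a finite set $\Exc(P)\subset\C$, which depends neither on the bulks nor on the $\hA_i$, such that every outlier $\mu\notin\Exc(P)$ has standard fluctuations.
\end{enumerate}
\end{Thm}

\begin{Rem}
The absence of atoms cannot be dropped. Model \eqref{S} with $D_1=D_2=0$ and $P=x_1+x_2$ is the model $A+UBU^*$ of \cite{CFHLS}. Here $P-\mu$ is irreducible for all $\mu$, yet the simple eigenvalues fluctuate at the order $N^{-1}$, and multiple ones can split on two scales \cite[Theorem 1.3 and Example 4.4]{CFHLS}. Note also that, for a multiple outlier in $\Exc(P)$, Theorem \ref{thm:product} gives the order of the product and bounds on the partial products, but in general not the order of each eigenvalue.
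\end{Rem}

The proof runs as follows. The reduction to a determinant of fixed size, and the central limit theorem for its entries, adapt the method of \cite{BN,BGM}. Determinants are multiplicative, so the factors in \eqref{eq:fact} can be treated one at a time, and no expansion beyond the first order is needed once Theorem \ref{thm:nondeg} is known. (For generic matrices, the relation between factorization in $R$ and determinants is the subject of \cite{HKV}.) To prove that theorem, we bound the variance from below by $\frac12\|\sum_i[y_i,T_i]\|_{\rm HS}^2$, where the $T_i$ are finite rank operators built from kernel vectors. Such operators were used by Mai, Speicher and Yin \cite{MSY}, following Connes and Shlyakhtenko \cite{CS}, and by their results the bound vanishes only if all $T_i$ do. It then remains to show that a kernel vector of an irreducible $f$ satisfies no relation other than the left multiples of $f$. We deduce this from an index computation and from Cohn's theory of modules over $R$ \cite{Cohn}.

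Section \ref{sec:tools} collects the tools. Section \ref{sec:nondeg} proves Theorem \ref{thm:nondeg}. Section \ref{sec:simple} proves the product formula and gives examples of simple outliers. Section \ref{sec:multiple} proves Theorems \ref{thm:sa} and \ref{thm:jordan}.

\section{Technical tools}\label{sec:tools}

We write $\tr$ for normalized traces, and $\tau$ also for the normalized trace on matrices over the von Neumann algebra. The symbols $O_P$ and $o_P$ denote bounds in probability. Random variables need only be defined on events whose probability tends to one.

\subsection{Traces and quadratic forms}

In both models let $Y_i=W_iD_iW_i^*$, of size $n$. We use only three properties of $Y$.
\begin{enumerate}[label=(B\arabic*),leftmargin=1.3cm]
\item $\|h(Y)\|\to\|h(y)\|$ in probability for every $*$-polynomial $h$.
\item $\tr\varphi(H(Y))-\tau(\varphi(H(y)))=o_P(n^{-1/2})$ for every selfadjoint matrix $H$ of $*$-polynomials and every $\varphi\in C_c^\infty(\mathbb R)$.
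\item If $T_1,\dots,T_d$ are finite rank operators on $L^2(\tau)$ with $\sum_i[y_i,T_i]=0$, then all $T_i$ are zero.
\end{enumerate}
The \emph{inner rank} of a matrix $C$ over $R$ is the least $b$ such that $C=C_1C_2$, where $C_1,C_2$ are matrices over $R$ and $C_1$ has $b$ columns.

\begin{Lem}[{\cite[Theorem 1.1 and Section 6]{MSY}}]\label{lem:MSY}
Free selfadjoint variables without atoms satisfy (B3), and so do free Haar unitaries. Under (B3), the von Neumann rank of $C(y)$ equals the inner rank of $C$ for every matrix $C$ over $R$. In particular, $C(y)$ is injective if and only if the inner rank of $C$ equals its number of columns.
\end{Lem}

The statement in \cite{MSY} concerns square matrices; rectangular ones are padded with zeros.

\begin{Lem}
Conditions (B1) and (B2) hold for $Y_i=W_iD_iW_i^*$, and for $Y_i=W_i$.
\end{Lem}

\begin{proof}
We use three known facts. Let $Z$ be a deterministic tuple of bounded norm, and let $u$ be a tuple of free Haar unitaries, free from $Z$ and from its limit.
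\begin{enumerate}[label=(\alph*)]
\item If $Z$ converges strongly to $z$, meaning that traces and norms of all $*$-polynomials converge, then $(W,Z)$ almost surely converges strongly to $(u,z)$ \cite[Theorem 1.4]{CM}.
\item $\E\tr\varphi(H(W,Z))-\tau(\varphi(H(u,Z)))=O(n^{-2}\log^2n)$ \cite[Theorem 1.1]{Par}.
\item An $L$-Lipschitz function of $W$, for the Hilbert--Schmidt norm, has variance $O(L^2/n)$ \cite{MM}. For $\tr\varphi(H(W,Z))$ we have $L=O(n^{-1/2})$.
\end{enumerate}
These settle the case $Y=W$. In the other case, by passing to subsequences and conditioning, we may assume that the $D_i$ are deterministic. Reordering their entries does not change the law of $Y$. We choose the orders so that the joint empirical distribution tends to $\nu_1\otimes\dots\otimes\nu_d$, as it does for independent random orders. By \eqref{eq:bulk}, $(D_1,\dots,D_d)$ then converges strongly, and (a) gives (B1).

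By (b) and (c), (B2) holds with $y$ replaced by a free tuple $y'$ with distributions $\nu_{D_i}$. Realize $y_i$ and $y_i'$ as quantile functions in the $i$-th factor of a free product of copies of $L^\infty[0,1]$. Then $\|y_i-y_i'\|_1=d_W(\nu_{D_i},\nu_i)$, so
\[
|\tau(\varphi(H(y')))-\tau(\varphi(H(y)))|\le\|\varphi'\|_\infty\|H(y')-H(y)\|_1=o(n^{-1/2}).\qedhere
\]
\end{proof}

A \emph{rational expression} will mean a linear combination of products $q_0h_1^{-1}q_1\cdots h_t^{-1}q_t$, where the $q_j,h_j$ are $*$-polynomials and each $h_j(y)$ has a bounded inverse. Applying (B1) to $c-h_j^*h_j$ with $c$ large gives $\|h_j(Y)^{-1}\|\to\|h_j(y)^{-1}\|$.

\begin{Lem}\label{lem:clt}
Let $g$ be an $n\times p$ matrix of independent centered circular complex Gaussian entries of variance $1/n$, independent of $Y$. For rational expressions $\rho$, the matrices $\sqrt n\,(g^*\rho(Y)g-\tau(\rho(y))1_p)$ converge jointly in law to centered Gaussian matrices $\Xi(\rho)$, with
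\[
\E\big[\Xi_{ab}(\rho)\overline{\Xi_{a'b'}(\rho')}\big]=\delta_{aa'}\delta_{bb'}\,\tau(\rho(y)\rho'(y)^*).
\]
\end{Lem}

\begin{proof}
We first show that $\tr\rho(Y)-\tau(\rho(y))=o_P(n^{-1/2})$. The product above is the upper right entry of $Q^{-1}$, where $Q$ is bidiagonal with diagonal $(1,h_1,\dots,h_t,1)$ and superdiagonal $(-q_0,\dots,-q_t)$. So it is an entry of $H^{-1}$, where $H=\left(\begin{smallmatrix}0&Q\\Q^*&0\end{smallmatrix}\right)$. Positive definite scalar matrices $b$ span all scalar matrices, so it suffices to treat $\tr(bH^{-1})=\tr((b^{-1/2}Hb^{-1/2})^{-1})$. This is (B2), with $\varphi(x)=1/x$ for $\varepsilon\le|x|\le1/\varepsilon$ and $\varepsilon$ small.

Now condition on $Y$, and take a real linear combination of the real and imaginary parts of the entries of finitely many matrices $\sqrt n\,(g^*\rho(Y)g-\tr\rho(Y)1_p)$. It is a centered Hermitian form in $g$. After diagonalization it reads $n^{-1/2}\sum_{j\le np}\lambda_j(|z_j|^2-1)$, with independent standard complex Gaussian $z_j$. The $\lambda_j$ are uniformly bounded, and $n^{-1}\sum_j\lambda_j^2$ converges to a constant because it is the trace of a rational expression. Lindeberg's theorem gives the convergence, and Wick's formula gives the covariance.
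\end{proof}

\subsection{Reduction to matrices of fixed size}\label{sec:reduction}

A \emph{configuration} $(Y,g,\zeta)$ consists of $d$ bounded operators $Y_i$ on a Hilbert space $\mathcal L$, a linear map $g\colon\C^p\to\mathcal L$ and, in model \eqref{S} only, matrices $\zeta_1,\dots,\zeta_d\in M_r(\C)$. It determines a tuple $X$ as follows, whenever the inverses exist. In \eqref{A}, we set $X_i=Y_i+V\hA_iV^*$ with $V=g(g^*g)^{-1/2}$. In \eqref{S}, we cut $g=(g_1,\dots,g_d)$ into blocks of $r$ columns and define, on $\C^r\oplus\mathcal L$,
\begin{gather*}
J=\binom{1_r}{0},\qquad V_i=\binom{\zeta_i}{g_i}(\zeta_i^*\zeta_i+g_i^*g_i)^{-1/2},\\
S_i=1-(J-V_i)(1_r-V_i^*J)^{-1}(J-V_i)^*,\qquad X_i=S_i(\hA_i\oplus Y_i)S_i^*.
\end{gather*}
We have $S_iJ=V_i$. The identity $(J-V_i)^*(J-V_i)=(1_r-V_i^*J)+(1_r-V_i^*J)^*$ shows that $S_i$ is unitary.

Two configurations matter most. The \emph{limit configuration} $(y,\omega,0)$ on $\cK$ gives $X=\cX$. The \emph{random configuration} on $\C^n$ has $g$ as in Lemma \ref{lem:clt}, and further independent entries of the same law in $\zeta$. It realizes our models. Indeed, $V$ and $V_i$ are uniformly distributed isometries. Hence $U_i=S_i(1_r\oplus W_i)$ is a Haar unitary, because its first $r$ columns are uniform and its law is right invariant under $1_r\oplus\mathrm U(n)$. The values of a function $F$ at these two configurations are denoted by $F^\infty$ and $F^{(N)}$.

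A function of the configuration, with values in matrices of fixed size, is called \emph{regular} if it is a function of $\zeta$, $\zeta^*$ and finitely many matrices $g^*\rho(Y)g$, holomorphic near the limit values of these arguments. For scalar $F$, Taylor's formula reads
\begin{equation}\label{eq:taylor}
F-F^\infty=\sum_{a,b\in[p]}\big((g^*\rho_{ab}(Y)g)_{ab}-\delta_{ab}\tau(\rho_{ab}(y))\big)+\lambda(\zeta,\zeta^*)+\text{second order terms},
\end{equation}
with rational expressions $\rho_{ab}$ and a linear form $\lambda$. By Lemma \ref{lem:clt}, the variables $\sqrt N(F^{(N)}-F^\infty)$ converge, jointly for all regular $F$, to centered Gaussian variables $\Gamma(F)$ that depend linearly on $F$. Since $\zeta$ is independent of $(Y,g)$,
\begin{equation}\label{eq:var0}
\E|\Gamma(F)|^2\ge\sum_{a,b}\|\rho_{ab}(y)\|_2^2,\qquad\text{with equality in \eqref{A}.}
\end{equation}

Let $f\in R$ with $f(y)$ invertible. In \eqref{A}, put $Y_i^0=Y_i$, $\gamma=g$ and $Q=f(Y)$. In \eqref{S}, put $Y_i^0=0_r\oplus Y_i$, $\gamma=1_r\oplus g$ and $Q=1_r\oplus f(Y)$. Then $X_i-Y_i^0$ is a sum of terms $u(Y^0)\gamma c\gamma^*w(Y^0)$ with $u,w\in\{1,x_i\}$ and $c$ regular. Expanding the monomials of $f$ gives
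\[
f(X)=Q+BCB'.
\]
Here $B$ is the row of the operators $w(Y^0)\gamma$ and $B'$ is the column of the operators $\gamma^*w(Y^0)$, where $w$ runs over the words of length at most $\deg f$, and the matrix $C$ is regular. We fix this expansion for each $f$. When $f$ is replaced by $f-z$, the operators $B,B'$ are unchanged and $C$ is affine in $z$. The matrix
\[
\Lambda_f=1+CB'Q^{-1}B
\]
is regular and has a fixed size. Direct multiplication gives
\begin{gather}
f(X)Q^{-1}B=B\Lambda_f,\label{eq:intertwine}\\
f(X)^{-1}=Q^{-1}-Q^{-1}B\Lambda_f^{-1}CB'Q^{-1}\quad\text{if $\Lambda_f$ is invertible,}\label{eq:woodbury}
\end{gather}
and in finite dimension we have
\begin{equation}\label{eq:det}
\det f(X)=\det f(Y)\det\Lambda_f.
\end{equation}
The map $v\mapsto Q^{-1}Bv$ is an isomorphism from $\ker\Lambda_f$ onto $\ker f(X)$, with inverse $\psi\mapsto-CB'\psi$. Likewise $\phi^*\mapsto\phi^*B$ is an isomorphism from the left kernel of $f(X)$ onto that of $\Lambda_f$, with inverse $v^*\mapsto-v^*CB'Q^{-1}$. In particular,
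\begin{equation}\label{eq:m}
m(f)=\dim\ker\Lambda_f^\infty=\dim\ker f(\cX)^*.
\end{equation}

Choose orthonormal bases $\Psi=(\psi_b^f)_b$ of $\ker f(\cX)$ and $\Phi=(\phi_a^f)_a$ of $\ker f(\cX)^*$, regarded as isometries defined on $\C^{m(f)}$. We take $\Phi=\Psi$ if $f(\cX)$ is selfadjoint. Define the constant matrices $K_f=-(CB')^\infty\Psi$ and $L_f=\Phi^*B^\infty$. The columns of $K_f$ and the rows of $L_f$ are bases of the right and left kernels of $\Lambda_f^\infty$. The Gaussian matrices of the introduction are
\[
G_f=\Gamma(L_f\Lambda_fK_f).
\]

Suppose that the configuration, or the constant term of $f$, varies smoothly with a parameter, starting from the limit configuration and from $f$. Differentiate \eqref{eq:intertwine}, and multiply by $\Phi^*$ on the left and by $K_f$ on the right. Since $\Phi^*f(\cX)=0$ and $\Lambda_f^\infty K_f=0$, the derivatives at the starting point satisfy
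\begin{equation}\label{eq:derivative}
L_f\,\frac{d\Lambda_f}{dt}\,K_f=\Phi^*\,\frac{d\,f(X)}{dt}\,\Psi.
\end{equation}

We abbreviate $\Lambda(z)=\Lambda_{P-z}$.

\begin{Lem}\label{lem:location}
Let $\mu$ be an outlier. Then $P(\cX)$ has finitely many Jordan blocks at $\mu$, of finite sizes $k_1\ge\dots\ge k_m$, and there are matrices $\alpha(z),\beta(z)$, holomorphic and invertible near $\mu$, with
\begin{equation}\label{eq:smith}
\alpha(z)\Lambda^\infty(z)\beta(z)=\diag\big((z-\mu)^{k_1},\dots,(z-\mu)^{k_m},1,\dots,1\big).
\end{equation}
Near $\mu$, $\Lambda^{(N)}$ converges to $\Lambda^\infty$ uniformly in probability. With probability tending to one, each sufficiently small disc around $\mu$ contains exactly $\ell=\sum_ak_a$ eigenvalues of $P(X)$. The same holds with $\ell=0$ at a point outside the spectra of $P(\cX)$ and $P(y)$.
\end{Lem}

\begin{proof}
Both $P(X)-z$ and $\Lambda(z)$ are Schur complements of $\left(\begin{smallmatrix}Q&B\\-CB'&1\end{smallmatrix}\right)$. So $(P(\cX)-z)\oplus1$ and $1\oplus\Lambda^\infty(z)$ differ by left and right factors that are holomorphic and invertible near $\mu$. As $\mu$ is isolated, $\det\Lambda^\infty$ is not identically zero, and \eqref{eq:smith} holds with some exponents $k_a$ by the local Smith normal form. Invertible holomorphic factors do not change the dimension of the kernel on power series modulo $(z-\mu)^j$. Computing this dimension for both functions gives $\dim\ker(P(\cX)-\mu)^j=\sum_a\min\{j,k_a\}$, which identifies the $k_a$.

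On a small fixed disc, $\Lambda^{(N)}$ is holomorphic and bounded by a constant with probability tending to one, by the Neumann series. Its Taylor coefficients at $\mu$ are regular, so they converge. This proves the uniform convergence on smaller discs. We conclude by \eqref{eq:det} and Rouch\'e's theorem.
\end{proof}

\subsection{Modules over the free algebra}

All modules are left $R$-modules. We use the fact that $R$ is a free ideal ring, so that every submodule of a free module is free \cite[Chapter 2, in particular Corollary 2.5.2]{Cohn}. For a finitely generated module $\sM$, consider the map $\partial\colon\sM^d\to\sM$, $(v_i)_i\mapsto\sum_ix_iv_i$. Its cokernel is finite dimensional, and we put
\[
\chi(\sM)=\dim\coker\partial-\dim\ker\partial\in\mathbb Z\cup\{-\infty\}.
\]

\begin{Lem}\label{lem:chi}
\begin{enumerate}[label=\rm(\roman*)]
\item $\chi$ is additive on short exact sequences of finitely generated modules.
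\item $\chi(R^a/\sN)=a-\rank\sN$ for every submodule $\sN\subset R^a$.
\item Consider two finitely generated module structures on one vector space, such that the two actions of each $x_i$ differ by a map of finite rank. If one of them has finite $\chi$, then both have the same $\chi$.
\end{enumerate}
\end{Lem}

\begin{proof}
On a free module of rank $b$, finite or not, $\partial$ is injective and its cokernel has dimension $b$. So (i) and (ii) follow from the snake lemma. Assertion (iii) is the invariance of the index of a linear map under perturbations of finite rank.
\end{proof}

By (ii), $\chi$ is the usual Euler characteristic. We call a module \emph{nonnegative} if all its finitely generated submodules have $\chi\ge0$. The next lemma is a version of the Schur lemma for torsion modules \cite[Section 3.2]{Cohn}.

\begin{Lem}\label{lem:schur}
Let $\sH$ be a nonnegative module and $\cF$ a finite set of pairwise nonsimilar irreducible polynomials. For each $f\in\cF$, let $(\psi_b^f)_b$ be finitely many $\C$-linearly independent vectors of $\sH$ killed by $f$. Then the annihilator of $\psi_b^f$ is $Rf$, and the sum of all the modules $R\psi_b^f$ is direct.
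\end{Lem}

\begin{proof}
Let $f$ be irreducible and kill a vector $\psi\ne0$ of a nonnegative module. By Lemma \ref{lem:chi}(ii), the annihilator of $\psi$ has rank at most one. So it equals $Rh$, where $h$ is a nonconstant right factor of $f$. Hence it equals $Rf$.

A finitely generated submodule of $R/Rf$ is of the form $I/Rf$ and has $\chi=\rank I-1\ge0$. Equality means that $I$ is principal, that is, $I=Rf$ or $I=R$. Thus $R/Rf$ is nonnegative. If $h$ is irreducible, then a nonzero homomorphism $R/Rh\to R/Rf$ is injective by the first paragraph, and it is onto because its image has $\chi=0$. In particular $\operatorname{End}(R/Rf)$ is a division algebra. It has at most countable dimension over $\C$, so it equals $\C$: a nonscalar element $e$ would give the uncountable independent family $(e-\lambda)^{-1}$, $\lambda\in\C$.

Now add the vectors one at a time. Suppose that those added so far generate a direct sum $\sT$, and let $\psi$ be the next one, killed by $f\in\cF$. If $\psi\in\sT$, each of its components defines a homomorphism from $R/Rf$ to a summand. By the second paragraph, $\psi$ is then a scalar combination of the earlier vectors belonging to $f$, which is excluded. So $\psi$ is nonzero in $\sH/\sT$. This quotient is nonnegative because $\chi(\sT)=0$. Hence the class of $\psi$ has annihilator $Rf$, which means that $R\psi\cap\sT=0$.
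\end{proof}

\section{Irreducible polynomials: nondegeneracy}\label{sec:nondeg}

\subsection{Relations among kernel vectors}

We regard $\cH$ as a module in which $x_i$ acts by $\cX_i$. This subsection uses only (B3).

\begin{Prop}\label{prop:nonneg}
The module $\cH$ is nonnegative.
\end{Prop}

\begin{proof}
\emph{Step 1. For the action of $y$, every nonzero finitely generated submodule of $L^2(\tau)$ has $\chi\ge1$.} Let $v\ne0$ be a column of $a$ generators, and let $\sN\subset R^a$ be the module of rows $c$ with $c(y)v=0$. Suppose that $\rank\sN\ge a$. Take $a$ elements of a basis of $\sN$ as the rows of a square matrix $C$. Since $C(y)v=0$, Lemma \ref{lem:MSY} shows that $C$ has inner rank $b<a$. Write $C=C_1C_2$, where $C_1$ has $b$ columns. By minimality $C_1$ has inner rank $b$, so $C_1(y)$ is injective. Thus $C_2(y)v=0$, and the rows of $C_2$ lie in $\sN$. Projecting $\sN$ onto the span of the chosen basis elements gives $1_a=C_1C_2'$ for some matrix $C_2'$ over $R$. Setting $x=0$ contradicts $b<a$.

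\emph{Step 2. For the action of $y$, every finitely generated submodule $\sM\subset\cK$ containing $\ran\omega$ has $\chi\ge p$.} The projection of $\sM$ to the first copy of $L^2(\tau)$ is nonzero, so it has $\chi\ge1$. By Lemma \ref{lem:chi}(ii), the relations among the projected generators form a module of finite rank. Hence the kernel of the projection is finitely generated. It contains $\omega e_2,\dots,\omega e_p$, and the claim follows by induction and additivity.

\emph{Step 3.} Put $\cE=\ran\omega$ and $y_i^0=y_i$ in \eqref{A}. Put $\cE=\C^r\oplus\ran\omega$ and $y_i^0=0_r\oplus y_i$ in \eqref{S}. A linear subspace containing $\cE$ is invariant under $\cX_i$ if and only if it is invariant under $y_i^0$. This is clear in \eqref{A}. In \eqref{S} it holds because $S_i-1$ and $S_i\cX_iS_i-y_i^0$ have their ranges in $\cE$.

Let $\sM\subset\cH$ be finitely generated, and put $\sM'=\sM+R\cE$. By the preceding observation, $\sM'$ is also a module for the action of $y^0$, generated by $\cE$ and the generators of $\sM$. For that action it has $\chi\ge r$. In \eqref{A} this is Step 2. In \eqref{S} we have $\sM'=\C^r\oplus(\sM'\cap\cK)$, where the first summand has $\chi=r-dr$ and the second has $\chi\ge dr$. Since $\cX_i-y_i^0$ has finite rank, Lemma \ref{lem:chi}(iii) gives $\chi(\sM')\ge r$ for the action of $\cX$.

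On the other hand, $\sM'$ is obtained from $\sM$ by adjoining the standard basis vectors of $\cE$ one at a time. Each successive quotient is cyclic, so it has $\chi\le1$, and it has $\chi\le0$ if its generator has a nonzero annihilator. In \eqref{A} there are $r$ basis vectors. In \eqref{S} we have $\cX_i\omega_i=\omega_i\hA_i$, so all basis vectors except the $r$ vectors of $\C^r$ are killed by a nonzero polynomial. In both cases $\chi(\sM'/\sM)\le r$, and therefore $\chi(\sM)\ge0$.
\end{proof}

Define isometries $\iota_i\colon\cK\to\cH$ by $\iota_i=1$ in \eqref{A} and $\iota_i=S_i|_{\cK}$ in \eqref{S}. In the second case $\ker\iota_i^*=\ran\omega_i$.

\begin{Prop}\label{prop:indep}
Let $\cF$ be as in Theorem \ref{thm:nondeg} and let $i\in[d]$. Each of the two families
\[
\iota_i^*\,w(\cX)\psi_b^f\qquad\text{and}\qquad\iota_i^*\,w(\cX)^*\phi_b^f
\]
is linearly independent, where $f\in\cF$, $b\in[m(f)]$, and $w$ runs over the words of length less than $\deg f$.
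\end{Prop}

\begin{proof}
By Proposition \ref{prop:nonneg} and Lemma \ref{lem:schur}, the vectors $\psi_b^f$ generate a direct sum $\sT$ of copies of the modules $R/Rf$. Nonzero elements of $Rf$ have degree at least $\deg f$, so the vectors $w(\cX)\psi_b^f$ are independent.

In \eqref{S} we must also show that $\sT\cap\ran\omega_i=0$. Otherwise this $\cX_i$-invariant space contains an eigenvector, whose eigenvalue $\theta$ is an eigenvalue of $\hA_i$. Put $x=x_i-\theta$, and use $x$ and the $x_j$, $j\ne i$, as free generators of $R$. A nonzero component of the eigenvector gives $f\in\cF$ and $u\in R\setminus Rf$ with $xu=vf$ for some $v\in R$. Write $v=xv_1+v_2$, where no monomial of $v_2$ begins with $x$. Then
\[
x(u-v_1f)=v_2f\ne0.
\]
If $v_2$ were nonconstant, the monomials of top degree on the right would not begin with $x$. So $v_2$ is a constant and $f\in xR$. Being irreducible, $f$ is a multiple of $x$, hence pinned. This is a contradiction.

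For the second family, note that $\cX^*$ is the limit tuple built from $y^*$ and the $\hA_i^*$, that $y^*$ satisfies (B3), and that $f(\cX)^*=f^*(\cX^*)$. The polynomials $f^*$ are irreducible and are not pinned for this tuple. They are also pairwise nonsimilar. Indeed, similarity of $f^*$ and $h^*$ means that the right modules $R/fR$ and $R/hR$ are isomorphic, and applying $\operatorname{Ext}^1_R(\,\cdot\,,R)$ gives $R/Rf\cong R/Rh$. So the first part applies.
\end{proof}

\subsection{The variance and a proof of Theorem \ref{thm:nondeg}}

Take scalars $c_{ab}^f$, and let $f_w$ denote the coefficient of the word $w$ in $f$. Define finite rank operators on $\cK$ by
\begin{equation}\label{eq:T}
T_i=\sum_{f\in\cF}\ \sum_{a,b}\ \sum_{u,w}c_{ab}^f\,f_{ux_iw}\,\big(\iota_i^*w(\cX)\psi_b^f\big)\big(\iota_i^*u(\cX)^*\phi_a^f\big)^*,
\end{equation}
where $u$ and $w$ run over words.

\begin{Prop}\label{prop:variance}
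We have
\[
\E\Big|\sum_{f,a,b}c_{ab}^f(G_f)_{ab}\Big|^2\ge\frac12\Big\|\sum_{i=1}^d[y_i,T_i]\Big\|_{\rm HS}^2,
\]
with equality in model \eqref{A}.
\end{Prop}

\begin{proof}
The variable on the left is $\Gamma(F)$ for $F=\sum c_{ab}^f(L_f\Lambda_fK_f)_{ab}$. Let $\Theta$ be a skew-adjoint operator of finite rank on $\cK$. We compute in two ways the derivative of $F$ at $t=0$ along the configurations $(e^{t\Theta}ye^{-t\Theta},\omega,0)$. The derivative of $X_i$ is $\iota_i[\Theta,y_i]\iota_i^*$, so \eqref{eq:derivative} gives
\[
\frac{dF}{dt}=\sum_i\Tr\big(T_i[\Theta,y_i]\big)=\Tr\Big(\Theta\sum_i[y_i,T_i]\Big).
\]
Next, put $\rho_{ab}^\circ=\rho_{ab}(y)-\tau(\rho_{ab}(y))$, with $\rho_{ab}$ as in \eqref{eq:taylor}, and let $e_{ba}$ be the matrix units of $M_p(\C)$. Then \eqref{eq:taylor} gives
\[
\frac{dF}{dt}=\sum_{a,b}\big(\omega^*[\Theta,\rho_{ab}^\circ]\omega\big)_{ab}=\Tr\Big(\Theta\sum_{a,b}[\rho_{ab}^\circ,\omega e_{ba}\omega^*]\Big).
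\]
The operators $\Theta$ span all finite rank operators over $\C$. Therefore
\[
\sum_i[y_i,T_i]=\sum_{a,b}\rho_{ab}^\circ\,\omega e_{ba}\omega^*-\sum_{a,b}\omega e_{ba}\omega^*\rho_{ab}^\circ.
\]
The range of the first sum on the right is orthogonal to $\ran\omega$, and the range of the second lies in $\ran\omega$. Each has squared Hilbert--Schmidt norm $\sum_{a,b}\|\rho_{ab}^\circ\|_2^2$. The inequality now follows from \eqref{eq:var0}.

In \eqref{A}, the tuple $X$ is constant along the configurations $(y,\omega(1+th))$ with $h$ Hermitian. So \eqref{eq:derivative} and \eqref{eq:taylor} give $\sum_{a,b}h_{ab}\tau(\rho_{ab}(y))=0$ for all such $h$. Hence $\rho_{ab}^\circ=\rho_{ab}(y)$, and equality holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nondeg}]
Suppose that $\sum c_{ab}^f(G_f)_{ab}=0$ almost surely. By Proposition \ref{prop:variance}, $\sum_i[y_i,T_i]=0$ on $\cK=L^2(\tau)^p$. Applying (B3) to each of the $p^2$ blocks gives $T_i=0$ for all $i$. Only words $u,w$ of length less than $\deg f$ occur in \eqref{eq:T}, and by Proposition \ref{prop:indep} the corresponding rank one operators are linearly independent. Thus $c_{ab}^ff_{ux_iw}=0$ for all indices. Since each $f$ is nonconstant, all $c_{ab}^f$ vanish.

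The Gaussian vector formed by all the entries has a density on some real subspace. We have just shown that this subspace spans the whole space over $\C$. A nonzero holomorphic polynomial therefore does not vanish identically on it, and its zeros form a null set.
\end{proof}

\section{Simple outliers: the product formula and examples}\label{sec:simple}

\subsection{Proofs of Theorems \ref{thm:simple} and \ref{thm:product}}

Let $f(y)$ be invertible and put $m=m(f)$. Complete $L_f$ and $K_f$ to invertible matrices that transform $\Lambda_f^\infty$ into $0_m\oplus1$. They transform $\Lambda_f^{(N)}$ into
\begin{equation}\label{eq:block}
\begin{pmatrix}L_f\Lambda_f^{(N)}K_f&O_P(N^{-1/2})\\O_P(N^{-1/2})&1+O_P(N^{-1/2})\end{pmatrix}.
\end{equation}
The Schur complement of the lower right block is $L_f\Lambda_f^{(N)}K_f+O_P(N^{-1})$. Hence, jointly in $f$,
\begin{equation}\label{eq:detlimit}
N^{m(f)/2}\det\Lambda_f^{(N)}\law c_f\det G_f,\qquad c_f\ne0.
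\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:product}]
In a finite von Neumann algebra a one-sided inverse is two-sided. So every $f_j(y)$ is invertible, because $P(y)-\mu$ is. By \eqref{eq:det},
\[
\det\Lambda^{(N)}(\mu)=\prod_{j=1}^s\det\Lambda_{f_j}^{(N)}.
\]
By Lemma \ref{lem:location}, near $\mu$ we have $\det\Lambda^\infty(z)=u(z)(z-\mu)^\ell$ with $u(\mu)\ne0$, and
\[
\det\Lambda^{(N)}(z)=u_N(z)\prod_{a=1}^\ell\big(z-\mu_a^{(N)}\big)
\]
with $u_N$ holomorphic. We have $u_N\to u$ in probability on a small circle around $\mu$, hence also at $\mu$. Setting $z=\mu$ and using \eqref{eq:detlimit} proves the convergence. Theorem \ref{thm:nondeg}, applied to $\cF=\{f_j\}$, shows that each $\det G_{f_j}$ is almost surely nonzero.

Let $f=f_j$. Since $G_f$ is almost surely invertible, block inversion of \eqref{eq:block} writes $(\Lambda_f^{(N)})^{-1}$ as a matrix of norm $O_P(1)$ plus a matrix of rank at most $m(f)$ and norm $O_P(\sqrt N)$. By \eqref{eq:woodbury} the same is true of $f(X)^{-1}$. So the $t$-th exterior power of $f(X)^{-1}$ has norm $O_P(N^{\min\{t,m(f)\}/2})$. Multiplying over $j$, the $t$-th exterior power of $(P(X)-\mu)^{-1}$ has norm $O_P(N^{\kappa_t/2})$. The number $\prod_{a\le t}(\mu_a^{(N)}-\mu)^{-1}$ is one of its eigenvalues.
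\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simple}]
The kernel of $(fh)(\cX)$ contains that of $h(\cX)$, and the kernel of $(fh)(\cX)^*$ contains that of $f(\cX)^*$. By \eqref{eq:m}, it follows that $m(f_j)\le m(P-\mu)=1$ for all $j$. By \eqref{eq:woodbury}, $f_j(\cX)$ is invertible exactly when $m(f_j)=0$. So the two definitions of $\kappa$ agree, and $1\le\kappa\le s\le\deg P$. Theorem \ref{thm:product} gives the convergence, where the $\xi$'s are the scalars $G_{f_j}$ with $m(f_j)=1$, one of them multiplied by $c$.

The limit $\xi$ is a nonzero homogeneous polynomial of degree $\kappa$ in a standard Gaussian vector. If $\kappa\ge2$, integration in polar coordinates gives $\E\exp(\varepsilon|\xi|^2)=\infty$ for every $\varepsilon>0$, so $\xi$ is not Gaussian.
\end{proof}

\subsection{Examples}

\begin{Exam}\label{exa:irr}
If the homogeneous part of top degree of $P$ is irreducible, then $P-\mu$ is irreducible for every $\mu$. This applies to
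\[
x_1+x_2,\qquad x_1x_2+x_2x_1,\qquad\mathrm i(x_1x_2-x_2x_1),\qquad x_1+x_2+x_1x_2x_1+x_2x_1x_2.
\]
Whatever the spikes and the atomless bulks, every simple outlier of these polynomials has Gaussian fluctuations of order $N^{-1/2}$ with nonzero variance. The last polynomial is simulated with zero bulks in \cite[Figure 2]{CFHLS}, where the order is $N^{-1}$ and the limit is a combination of exponential variables.
\end{Exam}

\begin{Exam}\label{exa:cubic}
In model \eqref{A}, let $Y_1,Y_2$ be independent GUE matrices with limiting spectrum $[-2,2]$. Take $r=1$ and $\hA_i=\theta_i>1$. Put $f_i=x_i-\theta_i-\theta_i^{-1}$ and
\[
P=f_1f_2f_1.
\]
The kernel of $f_i(\cX)$ is spanned by a unit vector $\psi_i$ proportional to $f_i(y)^{-1}\omega$, and $|\omega^*\psi_i|^2=1-\theta_i^{-2}$. By freeness, the components of $\psi_1$ and $\psi_2$ orthogonal to $\omega$ are orthogonal to each other. In particular $\psi_1^*\psi_2\ne0$. So $\psi_1$ is not in the range of $f_2(\cX)$, and $\psi_2$ is not in the range of $f_1(\cX)$. It follows that $\ker P(\cX)=\C\psi_1$, and $0$ is a simple outlier with $\kappa=3$.

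The operators $[y_i,\psi_i\psi_i^*]=-\theta_i[\omega\omega^*,\psi_i\psi_i^*]$, $i=1,2$, are orthogonal and have squared Hilbert--Schmidt norms $2(1-\theta_i^{-2})$. The variables $G_{f_1},G_{f_2}$ are real by Theorem \ref{thm:sa}. By Proposition \ref{prop:variance} they are independent with variances $1-\theta_i^{-2}$, in agreement with \cite{Pec}. Hence
\[
N^{3/2}\mu_1^{(N)}\law c\,z_1^2z_2,
\]
where $c\ne0$ and $z_1,z_2$ are independent $N(0,1)$ variables.
\end{Exam}

\section{Outliers with multiplicities}\label{sec:multiple}

Fix $k\ge1$ and let $z=\mu+N^{-1/(2k)}w$, with $w$ in a compact set. The Taylor coefficients of $\Lambda^{(N)}-\Lambda^\infty$ at $\mu$ of order at most $k$ are $O_P(N^{-1/2})$, because those of $\Lambda$ are regular. The remainder is $O_P(|z-\mu|^{k+1})$. So, uniformly in $w$,
\begin{equation}\label{eq:local}
\Lambda^{(N)}(z)=\Lambda^\infty(z)+\big(\Lambda^{(N)}(\mu)-\Lambda^\infty(\mu)\big)+o_P(N^{-1/2}).
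\end{equation}
As in \cite[Section 4]{CFHLS}, we rescale the characteristic polynomial. If the rescaled determinant converges in law, locally uniformly, to an almost surely nonzero polynomial, then its zeros converge in law by the Skorohod representation and Hurwitz's theorem.

\subsection{The selfadjoint case and a proof of Theorem \ref{thm:sa}}

\begin{proof}[Proof of Theorem \ref{thm:sa}]
Let $f=P-\mu$. Here $\ell=m(f)$ and $\Phi=\Psi$. In the random configuration put $\Psi_N=Q^{-1}BK_f$. By \eqref{eq:intertwine}, the Hermitian matrix $\sqrt N\,\Psi_N^*f(X)\Psi_N$ equals $(\Psi_N^*B)(\sqrt N\Lambda_f^{(N)}K_f)$. The first factor is regular and tends to $L_f$, and the second is bounded in probability. So the product converges in law to $G=G_f$, which is therefore Hermitian.

Formula \eqref{eq:derivative} gives $L_f(\Lambda^\infty)'(\mu)K_f=-1_\ell$. By \eqref{eq:local} with $k=1$ and the block form used in \eqref{eq:block},
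\[
N^{\ell/2}\det\Lambda^{(N)}\big(\mu+N^{-1/2}w\big)\law c_f\det(G-w1_\ell).
\]
The limit has degree $\ell$ in $w$, so all $\ell$ rescaled eigenvalues converge to those of $G$.

In particular, $N^{\ell/2}\prod_a(\mu_a^{(N)}-\mu)$ converges in law to $\det G$. Compare this with Theorem \ref{thm:product}. We find that $\kappa\ge\ell$, that $\det G\ne0$ almost surely if $\kappa=\ell$, and that $\det G=0$ almost surely if $\kappa>\ell$. This proves (i).

In case (ii), the support of $G$ is a real space of Hermitian matrices, and it spans $M_\ell(\C)$ over $\C$ by Theorem \ref{thm:nondeg}. Its real dimension is therefore $\ell^2$.
\end{proof}

\begin{Exam}
For the polynomials of Example \ref{exa:irr} with Hermitian matrices, every multiple outlier splits completely at the order $N^{-1/2}$. For the opposite behavior, take the bulk and the polynomial of Example \ref{exa:cubic} with $r=2$, $\hA_1=\diag(\theta_1,0)$ and $\hA_2=\theta_21_2$. Then $\cX$ is a direct sum of two tuples, and each contributes one dimension to $\ker P(\cX)$. So $\ell=2$, while $\kappa=1+2+1=4$. The product of the two eigenvalues near $0$ has exact order $N^{-2}$, and $G$ is singular.
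\end{Exam}

\subsection{Jordan blocks and a proof of Theorem \ref{thm:jordan}}

The computation below is that of Lidskii \cite{Lid}, which was used for random matrices in \cite{BR,Roc}. It requires certain minors to be nonzero, and Theorem \ref{thm:nondeg} guarantees this.

\begin{proof}[Proof of Theorem \ref{thm:jordan}]
(i) In the notation of \eqref{eq:smith}, let $Z$ be the upper left $m\times m$ corner of $\alpha(\mu)\Gamma(\Lambda(\mu))\beta(\mu)$. The first $m$ rows of $\alpha(\mu)$ and the first $m$ columns of $\beta(\mu)$ are bases of the left and right kernels of $\Lambda^\infty(\mu)$. So $Z$ is obtained from $G_{P-\mu}$ by left and right multiplication with constant invertible matrices. By Theorem \ref{thm:nondeg}, all minors of $Z$ are almost surely nonzero.

Let $Z_{\ge k}$ and $Z_{>k}$ be the principal submatrices on the indices $a$ with $k_a\ge k$ and $k_a>k$, respectively. Let $\Delta_k$ be the Schur complement of $Z_{>k}$ in $Z_{\ge k}$. It is an almost surely invertible $b_k\times b_k$ matrix.

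Put $k_a=0$ for $a>m$. Multiply the $a$-th row of $\alpha(z)\Lambda^{(N)}(z)\beta(z)$ by $N^{\min\{k_a,k\}/(2k)}$. By \eqref{eq:smith} and \eqref{eq:local}, a row with $k_a<k$ converges to $w^{k_a}$ times the $a$-th unit row. The submatrix on the remaining indices converges to $Z_{\ge k}$, with $w^k$ added to the diagonal entries for which $k_a=k$, and all other entries are bounded in probability. So the rescaled determinant converges in law to
\begin{equation}\label{eq:lidskii}
w^{\sum_{a:\,k_a<k}k_a}\,\det Z_{>k}\,\det\big(w^k1_{b_k}+\Delta_k\big).
\end{equation}
Its nonzero roots are the $k$-th roots of the eigenvalues of $-\Delta_k$. There are exactly $kb_k$ of them.

(ii) Write $P=q(h)$, with $q$ a polynomial in one variable and $h\in R$ of least possible degree. Then $h$ is not composite, that is, it is not of the form $q_1(h_1)$ with $\deg q_1>1$. Vol\v{c}i\v{c}'s free Bertini theorem \cite[Theorem A]{Vol} states that, for such an $h$, the set $\Sigma$ of numbers $\lambda$ for which $h-\lambda$ is reducible is finite. Define
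\[
\Exc(P)=q(\Sigma)\cup\{q(\lambda)\mid q'(\lambda)=0\}.
\]

Let $\mu\notin\Exc(P)$ be an outlier, and let $\lambda$ be a root of $q-\mu$. Then $q'(\lambda)\ne0$, the polynomial $h-\lambda$ is irreducible, and $h(y)-\lambda$ is invertible. Moreover $h-\lambda$ is not pinned, because in model \eqref{S} it involves at least two variables. By the spectral mapping theorem, either $\lambda$ is outside the spectrum of $h(\cX)$, or it is an outlier for $h$. In the first case no eigenvalue of $h(X)$ converges to $\lambda$, by Lemma \ref{lem:location}. In the second case part (i) applies. The convergence in (i) is joint over all $\lambda$, since it comes from the joint convergence of regular functions.

As the roots are simple, the Jordan blocks of $P(\cX)$ at $\mu$ have the same sizes as those of $h(\cX)$ at all the roots $\lambda$ taken together. The eigenvalues of $P(X)$ near $\mu$ are the images under $q$ of the eigenvalues of $h(X)$ near these roots. Finally $q(z)-\mu=q'(\lambda)(z-\lambda)(1+o(1))$ as $z\to\lambda$, so $\mu$ has standard fluctuations.
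\end{proof}

\end{document}
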